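# Short Proofs for the Value of Adaptability

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider robust linear programs with a polytope of uncertainty, in which the decision-maker may prepare $k$ contingency plans. We give short proofs of two results of Bertsimas and Caramanis. The first is their geometric characterization of when adaptability lowers a finite robust value by more than $\eta$. For a given partition into polytopes, it needs no further assumption. Their test for the existence of an improving partition is always sufficient, and it is necessary if their dual set is bounded or their continuity assumption holds. An example shows that necessity fails in general. The second result is NP-hardness under right hand side uncertainty. Our reduction computes no optimal split and uses a simplex together with deterministic side constraints. It shows, for every fixed $k\ge2$, that deciding whether $k$ plans give any improvement at all is strongly NP-hard.

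## 1 Introduction

A robust solution must be feasible for every realization of the data, while re-optimization chooses a new solution for each one. Finite adaptability, proposed by Bertsimas and Caramanis [2],[3], lies between the two: we divide the uncertainty set into $k$ regions and prepare one plan per region. Later work has used critical scenarios to choose the regions ([4],[11],[13]), and has studied convergence and complexity ([7],[10]).

The main result of [2] describes which partitions improve on the robust value by a given amount, and when such a partition exists (Propositions 3 and 4 there). Its companion is that the best partition into two regions is NP-hard to find (Proposition 7). We prove both, using only linear programming duality and the NP-completeness of coloring. Numbered references and comparisons are to [2], which outlines its proofs and leaves the details to a technical report.

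**Contributions and Paper Outline**

Section 2 fixes notation. In Section 3 we prove the characterization. The argument of [2] constructs a set of obstructing matrices from the dual of the robust problem. It then needs a lemma on hypercubes, a lemma on the constructed matrices, and a translation of dual rays from each region back to the original problem. We instead define the obstructing set as a level set of the nominal optimal value. This definition involves no extreme points, so it serves all regions at once and nothing needs translating. A single substitution in the dual then replaces both lemmas. The substitution itself is known: it underlies Lemma 2 of [2], and is the linear case of "primal worst equals dual best" of Beck and Ben-Tal [1].

Read literally, Proposition 3 of [2] is false, and we prove it with two corrections. First, "at least $\eta$" must become "more than $\eta$." Second, the "only if" statements involving a closure need a regularity hypothesis. Boundedness of the dual set suffices, and [2] takes this for granted in calling that set a polytope. Section 4 shows why both corrections are needed.

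In Section 5 we prove hardness. The reduction of [2], from PARTITION, rests on an exact formula for the optimal two-plan value over a weighted simplex. The recent classification [10] still refers to this result, as published in [3], for continuous variables and polyhedral uncertainty. We replace the formula by the observation that a point of a simplex has at most one coordinate exceeding half the total. Hardness is also known for finite lists of scenarios ([5],[9],[12]), and we recall the idea of treating plans as color classes from that setting. The observation about the simplex is what lets the plans cover a convex uncertainty set.

## 2 The Setup

Let $\mathcal P=\operatorname{conv}\{A^1,\dots,A^K\}$ be a polytope of $m\times n$ matrices, and fix $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We write $A_j$ for row $j$ of $A$, and measure distances by the largest absolute entry. For a nonempty set $\mathcal Q$ of matrices, let

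$$\operatorname{Robust}(\mathcal Q)=\inf\{c'x:\ Ax\ge b\ \ \forall A\in\mathcal Q\},\qquad z(A)=\operatorname{Robust}(\{A\}).$$

The re-optimization value is $\operatorname{ReOpt}(\mathcal P)=\sup_{A\in\mathcal P}z(A)$.

A *partition* is a cover $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_k$ by nonempty regions, which may overlap. Its *cost* is $\max_i\operatorname{Robust}(\mathcal P_i)$, and $\operatorname{Adapt}_k(\mathcal P)$ is the infimum of the costs of partitions into $k$ regions. Restricting to polytopes does not change this infimum, since a region served by the plan $x_i$ can be enlarged to $\{A\in\mathcal P:Ax_i\ge b\}$ (compare Lemma 3.1 of [7]).

With $\pi_j$ the projection onto row $j$, the *hypercube* of $\mathcal Q$ is

$$(\mathcal Q)_R=\operatorname{conv}(\pi_1\mathcal Q)\times\dots\times\operatorname{conv}(\pi_m\mathcal Q).$$

Each constraint is linear in its own row and ignores the others. A plan feasible for all of $\mathcal Q$ is therefore feasible for all of $(\mathcal Q)_R$, and so

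$$z(A)\le\operatorname{Robust}(\mathcal Q)\qquad\text{for all }A\in(\mathcal Q)_R.\tag{2.1}$$

Where indicated, we use the following assumption of [2], phrased to allow infinite values.

**Continuity Assumption:** *For each $A\in\mathcal P$ and each real $t>z(A)$, some $x$ with $c'x<t$ is feasible for all matrices of $\mathcal P$ sufficiently close to $A$.*

## 3 The Geometry of Improvement

In Sections 3.1 and 3.2 we assume that $\operatorname{Robust}(\mathcal P)$ is finite. Fix $\eta\ge0$ and put $\tau=\operatorname{Robust}(\mathcal P)-\eta$. A partition *improves by more than $\eta$* if its cost is less than $\tau$, and *by at least $\eta$* if its cost is at most $\tau$. We define the obstructing set by

$$\mathcal A_\eta=\{A\in(\mathcal P)_R:\ z(A)\ge\tau\},$$

and denote its closure by $\bar{\mathcal A}_\eta$.

### 3.1 The Characterization

For a polytope $\mathcal Q=\operatorname{conv}\{B^1,\dots,B^r\}$ and a real number $t$, let

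$$\mathcal C(\mathcal Q,t)=\Big\{p=(p_1,\dots,p_r):\ p_l\in\mathbb R^m_+,\quad \sum_l p_l'B^l=c',\quad \sum_l p_l'b\ge t\Big\}.$$

We call $A\in(\mathcal Q)_R$ a *completion* of $p\ge0$ if

$$\Big(\sum_l p_{lj}\Big)A_j=\sum_l p_{lj}B^l_j,\qquad 1\le j\le m.\tag{3.1}$$

Thus a row with positive total weight is the corresponding weighted average, and the other rows are free. Every $p\ge 0$ has a completion.

The dual set of [2] is $\mathcal C_\eta=\mathcal C(\mathcal P,\tau)$. It is bounded whenever some $x$ satisfies all robust constraints strictly, because its points satisfy $\sum_l p_l'(A^lx-b)\le c'x-\tau$.

**Proposition 1** *Suppose $\operatorname{Robust}(\mathcal P)$ is finite.*

*(1) The set $\mathcal A_\eta$ consists of the completions of the points of $\mathcal C_\eta$. If $\mathcal C_\eta$ is bounded, then $\mathcal A_\eta=\bar{\mathcal A}_\eta$.*

*(2) A partition into polytopes improves by more than $\eta$ if and only if*

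$$\big((\mathcal P_1)_R\cup\dots\cup(\mathcal P_k)_R\big)\cap\mathcal A_\eta=\emptyset.$$

*If $\mathcal C_\eta$ is bounded, the same holds for every partition into closed sets.*

*(3) If $\mathcal P\cap\bar{\mathcal A}_\eta=\emptyset$, then every partition with sufficiently small regions improves by more than $\eta$. Conversely, suppose that $\mathcal C_\eta$ is bounded or that the Continuity Assumption holds. If some partition improves by more than $\eta$, then $\mathcal P\cap\bar{\mathcal A}_\eta=\emptyset$.*

Part (1) says that our $\mathcal A_\eta$ is the set constructed in [2].[^1] All three parts come from one lemma.

**Lemma 1** *Let $\mathcal Q$ be a polytope whose robust problem is feasible. A matrix $A\in(\mathcal Q)_R$ has $z(A)\ge t$ if and only if it is a completion of a point of $\mathcal C(\mathcal Q,t)$. Consequently,*

$$\operatorname{Robust}(\mathcal Q)=\max_{A\in(\mathcal Q)_R}z(A).\tag{3.2}$$

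PROOF. By LP duality, a feasible program $\min\{c'x:Ax\ge b\}$ has value at least $t$ exactly when some $y\ge0$ satisfies $y'A=c'$ and $y'b\ge t$. Call such a $y$ a certificate. All programs considered here are feasible, by (2.1).

Let $A$ be a completion of $p\ge0$, and put $y=\sum_lp_l$. Summing (3.1) over $j$ gives $y'A=\sum_lp_l'B^l$. So $p\in\mathcal C(\mathcal Q,t)$ exactly when $y$ is a certificate for $A$. Every pair $y\ge0$, $A\in(\mathcal Q)_R$ arises in this way: write $A_j=\sum_l\lambda_{lj}B^l_j$ as a convex combination and take $p_{lj}=y_j\lambda_{lj}$. This proves the first claim.

The set $\mathcal C(\mathcal Q,t)$ is itself the set of certificates for the robust program, whose constraints are $B^lx\ge b$ for $1\le l\le r$. Hence, for every real $t$, we have $\operatorname{Robust}(\mathcal Q)\ge t$ exactly when $z(A)\ge t$ for some $A\in(\mathcal Q)_R$. This is (3.2). $\square$

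PROOF OF PROPOSITION 1. (1) The first claim is Lemma 1 with $\mathcal Q=\mathcal P$. If $\mathcal C_\eta$ is bounded, then $\mathcal A_\eta$ is a projection of the compact set of pairs $(p,A)\in\mathcal C_\eta\times(\mathcal P)_R$ satisfying (3.1).

(2) For polytopes, apply (3.2) to each region. For other regions, "only if" is (2.1), and "if" comes from the following fact about any nonempty $\mathcal Q\subseteq\mathcal P$:

$$\operatorname{dist}\big((\mathcal Q)_R,\mathcal A_\eta\big)>0\quad\Longrightarrow\quad\operatorname{Robust}(\mathcal Q)<\tau.\tag{3.3}$$

To see this, let $U$ be a closed cube about $0$ with positive radius less than that distance. Choose a finite set $F\subseteq\mathcal Q$ with $\mathcal Q\subseteq F+U$. The polytope $\mathcal P\cap(\operatorname{conv}F+U)$ contains $\mathcal Q$. Its hypercube lies in $(\mathcal Q)_R+U$, and so misses $\mathcal A_\eta$. Now (3.2) gives (3.3). If $\mathcal Q$ is closed and $\mathcal C_\eta$ is bounded, the two sets in (3.3) are compact, so disjointness implies positive distance.

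(3) Suppose $\mathcal P\cap\bar{\mathcal A}_\eta=\emptyset$, so that $\delta=\operatorname{dist}(\mathcal P,\mathcal A_\eta)>0$. A region of diameter at most $\delta/2$ has its hypercube within $\delta/2$ of $\mathcal P$, and (3.3) applies.

Conversely, an improving partition gives $z<\tau$ on $\mathcal P$, that is, $\mathcal P\cap\mathcal A_\eta=\emptyset$. If $\mathcal C_\eta$ is bounded, we are done by (1). Under the Continuity Assumption, fix $A\in\mathcal P$ and take $x$ with $c'x<\tau$ that is feasible near $A$ in $\mathcal P$. A constraint that is slack at $A$ holds for all nearby matrices. If constraint $j$ is tight, feasibility at $A+\varepsilon(A^l-A)$ for small $\varepsilon>0$ gives $A^l_jx\ge b_j$ for every $l$, so that constraint holds throughout $(\mathcal P)_R$. Thus $z<\tau$ near $A$ in $(\mathcal P)_R$, and $A\notin\bar{\mathcal A}_\eta$. $\square$

Formula (3.2) also settles the weak inequality. A partition into polytopes improves by at least $\eta$ exactly when its hypercubes miss $\{A:z(A)>\tau\}$.

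### 3.2 Conditions on the Regions

For $p\in\mathcal C_\eta$, let $J(p)$ be the set of rows $j$ with $\sum_lp_{lj}>0$. For $j\in J(p)$, let $\mathcal Q_j(p)$ be the set of matrices in $\mathcal P$ whose row $j$ is the weighted average prescribed by (3.1).

**Proposition 2** *Suppose $\operatorname{Robust}(\mathcal P)$ is finite. If a partition improves by more than $\eta$, then for every $p\in\mathcal C_\eta$, each region misses at least one of the sets $\mathcal Q_j(p)$, $j\in J(p)$. Together these conditions are sufficient when the regions are polytopes, and also when the regions are closed and convex and $\mathcal C_\eta$ is bounded.*

PROOF. The rows of a matrix in a hypercube are chosen independently. So if a region meets every $\mathcal Q_j(p)$, its hypercube contains a completion of $p$. For a convex region the converse also holds, since its projections are already convex. Necessity now follows from Proposition 1(1) and (2.1), and sufficiency from Proposition 1(1) and (2). $\square$

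### 3.3 Convergence

For completeness we recall why, under the Continuity Assumption, the costs of partitions whose largest diameter tends to zero converge to $\operatorname{ReOpt}(\mathcal P)$. This is Proposition 2 of [2]. The argument is the one in [2] and [7], and we claim no simplification of it.

Every cost is at least $\operatorname{ReOpt}(\mathcal P)$. For real $t>\operatorname{ReOpt}(\mathcal P)$, the interiors in $\mathcal P$ of the sets $\{A\in\mathcal P:Ax\ge b\}$ with $c'x<t$ cover the compact set $\mathcal P$. Any region of diameter below a Lebesgue number of this cover is served by one such $x$. Since $\operatorname{Adapt}_k(\mathcal P)$ is nonincreasing in $k$, it too converges to $\operatorname{ReOpt}(\mathcal P)$.

## 4 Examples

Here we show that our departures from the wording of [2] are forced.

**The boundary case.** Suppose a partition into polytopes improves by exactly $\eta$. By (3.2), one of its hypercubes contains a matrix with $z(A)=\tau$, and this matrix lies in $\mathcal A_\eta$. So part (2) of Proposition 1 is false with "at least."

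In part (3), under either regularity hypothesis, the two wordings can differ only when $\tau=\operatorname{ReOpt}(\mathcal P)$. For larger $\tau$ some partition improves by more than $\eta$, and for smaller $\tau$ none improves by at least $\eta$.

**Regularity is needed.** Consider

$$\min\{x_1+x_2:\ \ ux_1\ge0,\ \ -ux_2\ge0,\ \ -1\le x_1,x_2\le0\},\qquad u\in[-1,1].$$

The robust value is $0$. The plans $(0,-1)$ for $u\ge0$ and $(-1,0)$ for $u\le0$ improve it by $1$. In $(\mathcal P)_R$ the first two rows have independent parameters $u_1,u_2$, and $z=0$ whenever $u_1>0>u_2$. So the matrix of $\mathcal P$ with $u=0$ lies in $\bar{\mathcal A}_{1/2}$. Both "only if" statements in Proposition 3 of [2] therefore fail here, with either wording.

**The closure is needed.** Consider the following problem, which uses an equality constraint as in Example 1 of [7]:

$$\min\{-x_2:\ \ x_1=ux_2,\ \ 0\le x_2\le1\},\qquad u\in[0,1].$$

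The robust value is $0$ and $z=-1$ on $\mathcal P$, so $\mathcal P\cap\mathcal A_{1/2}=\emptyset$. But every finite partition has a region containing two values of $u$, which forces $x_2=0$. No partition improves at all.

## 5 Hardness under Right Hand Side Uncertainty

As in Section 5 of [2], we now let only the right hand side be uncertain, and we allow additional deterministic constraints. Regions are now sets of right hand sides.

Let $H$ be a hypergraph on $\{1,\dots,N\}$ with a nonempty family $E$ of nonempty edges. A coloring of its vertices is *proper* if no edge is monochromatic. Deciding whether a proper $k$-coloring exists is NP-complete for $k=2$ ([8]; problem SP4 in [6]). It is also NP-complete for each fixed $k\ge3$, already for graphs (problem GT4 in [6]).

With $e_i$ the unit vectors, take the simplex $\mathcal P=\operatorname{conv}\{2e_1,\dots,2e_N\}$ and the problem

$$\begin{array}{rll}
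\min: & s\\
\text{s.t.}: & x\ge b, & \forall b\in\mathcal P\\
& s\ge1+\sum_{i\in F}(x_i-2), & \forall F\in E\\
& s\ge0.
\end{array}\tag{5.1}$$

**Proposition 3** *(1) In (5.1), $\operatorname{Robust}(\mathcal P)=1$. The value $\operatorname{Adapt}_k(\mathcal P)$ is $0$ if $H$ has a proper $k$-coloring, and $1$ otherwise.*

*(2) For every fixed $k\ge2$, deciding whether $\operatorname{Adapt}_k(\mathcal P)<\operatorname{Robust}(\mathcal P)$ is strongly NP-hard. So is finding an optimal $k$-partition, in any representation that allows membership in a region to be tested in polynomial time.*

PROOF. The plan $x=(2,\dots,2)$, $s=1$ serves all of $\mathcal P$. A plan that serves $2e_i$ for all $i$ in an edge has $x_i\ge2$ on that edge, and hence $s\ge1$. So the robust value is $1$. Moreover, given a partition of cost below $1$, coloring each $i$ by a region containing $2e_i$ gives a proper coloring.

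Conversely, take a proper $k$-coloring. For each color, form the plan with $s=0$, with $x_i=2$ on the vertices of that color, and with $x_i=1$ elsewhere. Every edge contains a vertex of another color, so the edge constraints hold. The coordinates of any $b\in\mathcal P$ are nonnegative and sum to $2$, so all but a largest one are at most $1$. The plan for the color of that coordinate therefore serves $b$. This proves (1).

All data in (5.1) are integers of absolute value at most $2N$, so the decision problem is strongly NP-hard. Finally, the coloring read from an optimal partition is proper exactly when $H$ has a proper $k$-coloring. $\square$

The case $k=2$ gives Proposition 7 of [2]. The instances differ: those of [2] have no side constraints and encode the problem in large intercepts, while ours use side constraints and small numbers. Since our plans are integral, the proof applies unchanged to integer variables. Since the value is $0$ or $1$, no polynomial algorithm approximates $\operatorname{Adapt}_k$ within any factor, for any fixed $k\ge 2$, unless $\mathrm P=\mathrm{NP}$.

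## References

[1] A. Beck and A. Ben-Tal. Duality in robust optimization: Primal worst equals dual best. *Operations Research Letters*, 37(1):1–6, 2009.

[2] D. Bertsimas and C. Caramanis. The value of adaptability. Manuscript, M.I.T., September 2005.

[3] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

[4] D. Bertsimas and I. Dunning. Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research*, 64(4):980–998, 2016.

[5] C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277:953–963, 2019.

[6] M. Garey and D. Johnson. *Computers and Intractability.* Freeman, 1979.

[7] S. Kedad-Sidhoum, A. Medvedev, and F. Meunier. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399, 2023.

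[8] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.

[9] E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.

[10] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[11] K. Postek and D. den Hertog. Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing*, 28(3):553–574, 2016.

[12] Z. Qiu, A. Ajdari, M. Bobić, T. Bortfeld, D. den Hertog, J. Kurtz, and H. Lee. A K-adaptability approach to proton radiation therapy robust treatment planning. arXiv:2508.07368, 2025.

[13] W. Romeijnders and K. Postek. Piecewise constant decision rules via branch-and-bound based scenario detection for integer adjustable robust optimization. arXiv:1805.10079, 2018.

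[^1]: In [2], a row whose weighted average is zero is also left free. For such a row, robust feasibility gives $b_j\le0$, so setting its weights to zero yields another point of $\mathcal C_\eta$. The two conventions therefore give the same set $\mathcal A_\eta$, and equivalent families of conditions in Proposition 2.
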